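# Decay of the Dominant Singular Values of Retarded Time-Delay Systems and the Arithmetic of the Delays

Claude

*Autonomous unpublished manuscript*

**Abstract.** Model reduction by dominant reachable and observable subspaces truncates the singular values of a matrix built from frequency samples. In this paper, we ask how fast these singular values decay when the system has delays. We treat stable retarded single-input single-output systems of arbitrary order, with fixed delays and fixed bounds on the coefficients and the resolvent. For one delay, the $r$th singular value is $r^{-(\sqrt3/2+o(1))\sqrt r}$ in the worst case, against $r^{-(1+o(1))\sqrt r}$ for structured balanced truncation. For arbitrary delays, generating a group of rank $d$, we determine the lower and upper limits of the worst-case logarithmic decay on the scale $r^{1/(d+1)}\log r$. They are given by the volume of a lattice polytope and by the two Diophantine exponents of the delays. We prove corresponding laws for Kolmogorov widths, for interpolation at system-independent points and, for symmetric dissipative systems, for the error of the best Galerkin projection. For commensurate, algebraic and almost all delays, the law for the widths also holds with high probability, up to a quarter of the order, after a small Gaussian perturbation of any large system in the class with a unit input vector.

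**Key words.** Model order reduction, time-delay systems, singular value decay, Kolmogorov widths, Diophantine approximation

## 1. Introduction

We study retarded time-delay systems with transfer function

$$
H(s)=c^T\mathcal K(s)^{-1}b,\qquad \mathcal K(s)=sI-\sum_{i=0}^m e^{-s\tau_i}A_i, \tag{1.1}
$$

where $A_i\in\mathbb R^{n\times n}$, $b,c\in\mathbb R^n$, $m\ge1$ and $0=\tau_0<\tau_1<\dots<\tau_m$. Benner, Goyal and Pontes Duff [4] reduce such systems, among other structured ones, by a method called DROP. It samples

$$
v(s)=\mathcal K(s)^{-1}b,\qquad w(s)=\mathcal K(s)^{-T}c
$$

at points $\sigma_1,\dots,\sigma_N\in\mathrm i\mathbb R$ and stores the samples as the columns of matrices $V$ and $W$. It then truncates the singular value decomposition of

$$
\mathbb L=\frac1N\begin{bmatrix}W^TV&W^TA_0V&\cdots&W^TA_mV\end{bmatrix} \tag{1.2}
$$

and of the same blocks stacked vertically. We have added the factor $1/N$. The stacked matrix is the transpose of (1.2) for the dual system $(A_i^T,c,b)$, so it needs no separate treatment.

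In the delay benchmark of [4], the singular values of (1.2) fall at a roughly geometric rate, and faster than those of structured balanced truncation [6, 12]. This suggests a question: *what decay does the delay structure guarantee, whatever the order of the system and the choice of points?*

Without delays, singular value decay is well understood, see [1, 3, 15]. Its relation to Kolmogorov widths is discussed in [20]. Root-exponential upper bounds are known for unbounded generators [19] and for problems with several parameters [2]. For delay systems, Michiels and Zhou [14] compute Lyapunov matrices by Krylov projection, and Reis [17] constructs delay-free balanced models. The active sampling variant of DROP [16] assumes that $V$ is close to a matrix of low rank. We know of no published decay rate for (1.2) that is uniform in the order. The closest analogue of our result appears to lie in complex analysis. Coman and Poletsky [8, 9] found the sharp growth of polynomials that are bounded on a piece of an exponential curve, and showed that it can depend on Diophantine properties of the curve.

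We answer the question for every choice of delays, in the class of stable systems with fixed bounds on the coefficients and on $\mathcal K^{-1}$. For one delay, each of the following has the worst-case size $r^{-(\kappa+o(1))\sqrt r}$.

| Quantity | $\kappa$ |
|---|---|
| Kolmogorov width of $v(\mathrm i\mathbb R)$ | $1/\sqrt2$ |
| Singular values of DROP | $\sqrt3/2$ |
| Singular values of structured balanced truncation | $1$ |
| Error of the best Galerkin model (symmetric dissipative systems) | $\sqrt2$ |

Thus the guaranteed decay is not geometric, and it is slower for DROP than for balanced truncation. The constants do not depend on the length of the delay, the size of the coefficients or the stability margin. With several delays, the decay depends on their arithmetic (Theorem 3.1). For two incommensurate delays, it even determines the irrationality exponent of their ratio.

Section 2 defines the quantities that we estimate. Section 3 states and proves the decay law. Section 4 shows that the law for the widths is typical, and Section 5 evaluates the constants in examples. We use the following notation.

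- $\|\cdot\|$ is the Euclidean or spectral norm, and $\|f\|_\infty$ is the supremum of $|f|$ on $\mathrm i\mathbb R$.
- $\mathrm{sv}_j$ is the $j$th largest singular value, taken to be zero if $j$ exceeds a dimension of the matrix.
- $C\ge 1$ is a constant that may change between occurrences. Such constants, and the meaning of "large", depend only on the delays and on the parameters declared fixed. They never depend on the system or its order.

## 2. Preliminary Work

Fix $a,\mu>0$ with $a\mu>1$.

**Definition 2.1.** The class $\mathcal S$ consists of the systems (1.1), of all orders, with

$$
\sum_{i=0}^m\|A_i\|\le a,\qquad \|b\|,\|c\|\le1,\qquad \|\mathcal K(s)^{-1}\|\le\mu\quad\text{for }\operatorname{Re}s\ge0 .
$$

The symmetric dissipative subclass $\mathcal S_{\rm sym}$ is defined by the further conditions

$$
A_i=A_i^T,\qquad c=b,\qquad A_0\preceq-\Big(\mu^{-1}+\sum_{i\ge1}\|A_i\|\Big)I .
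$$

The class $\mathcal S$ contains the dual of each of its members. In $\mathcal S_{\rm sym}$ we have $\operatorname{Re}x^*\mathcal K(s)x\ge\|x\|^2/\mu$ for $\operatorname{Re}s\ge0$, which implies the resolvent bound. Hence, if $U$ is real with orthonormal columns, the Galerkin model $(U^TA_iU,U^Tb,U^Tb)$ again belongs to $\mathcal S_{\rm sym}$. We denote its transfer function by $H_U$.

The Gramians used in [6, 12] and the Kolmogorov width of a system are

$$
P=\frac1{2\pi}\int_{\mathbb R} v(\mathrm iy)v(\mathrm iy)^*\,dy,\qquad Q=\frac1{2\pi}\int_{\mathbb R} w(\mathrm iy)w(\mathrm iy)^*\,dy,
$$

$$
\mathrm{wid}_r=\inf_{\mathcal V\subseteq\mathbb C^n,\ \dim\mathcal V\le r}\ \sup_{s\in\mathrm i\mathbb R}\operatorname{dist}(v(s),\mathcal V).
$$

**Definition 2.2.** With all points $\sigma_l$ ranging over $\mathrm i\mathbb R$, put

$$
\begin{aligned}
E_r^{\rm wid}&=\sup_{\mathcal S}\ \mathrm{wid}_r,&
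E_r^{\rm Gram}&=\sup_{\mathcal S}\ \mathrm{sv}_{r+1}(P^{1/2}),\\
E_r^{\rm DROP}&=\sup_{\mathcal S}\ \sup_{N,\,\sigma_1,\dots,\sigma_N}\mathrm{sv}_{r+1}(\mathbb L),&
E_r^{\rm BT}&=\sup_{\mathcal S}\ \mathrm{sv}_{r+1}(Q^{1/2}P^{1/2}),
\end{aligned}
$$

$$
\begin{aligned}
E_r^{\rm int}&=\inf_{\sigma_1,\dots,\sigma_r}\ \sup_{\mathcal S}\ \sup_{s\in\mathrm i\mathbb R}\operatorname{dist}\big(v(s),\operatorname{span}\{v(\sigma_1),\dots,v(\sigma_r)\}\big),\\
E_r^{\rm Gal}&=\sup_{\mathcal S_{\rm sym}}\ \inf_{\operatorname{rank}U\le r}\|H-H_U\|_\infty .
\end{aligned}
$$

In $E_r^{\rm int}$, the points are chosen before the system is known. Clearly $E_r^{\rm int}\ge E_r^{\rm wid}$.

Our basic tool is the Neumann series. Fix $\alpha\in(1/\mu,a)$, and put $F_0=A_0+\alpha I$ and $F_i=A_i$ for $i\ge1$. Let $\Lambda_j$ be the set of sums of $j$ of the numbers $\tau_0,\dots,\tau_m$, with repetitions allowed and $\Lambda_0=\{0\}$. Define

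$$
x_{0,0}=b,\qquad x_{j+1,\lambda}=\sum_{i=0}^mF_i\,x_{j,\lambda-\tau_i}, \tag{2.1}
$$

where $x_{j,\lambda}=0$ for $\lambda\notin\Lambda_j$. Up to the shift $\alpha$, this is the determining equation of controllability theory [11]. We have $\sum_\lambda\|x_{j,\lambda}\|\le(2a)^j$, and

$$
v(s)=\sum_{j\ge0}\sum_{\lambda\in\Lambda_j}\phi_{j,\lambda}(s)\,x_{j,\lambda},\qquad \phi_{j,\lambda}(s)=\frac{e^{-\lambda s}}{(s+\alpha)^{j+1}}, \tag{2.2}
$$

whenever $\operatorname{Re}s\ge0$ and $|s+\alpha|\ge4a$. There, the norms of the terms with $j\ge k$ add up to at most

$$
2(2a)^k|s+\alpha|^{-k-1}. \tag{2.3}
$$

We also use a standard consequence of Bernstein's lemma and Cauchy's estimate:

**(B)** A complex polynomial of degree at most $\ell$ that is bounded by $1$ on a fixed nondegenerate real interval has coefficients of modulus at most $C^\ell$.

## 3. Sums of Delays and Decay Rates

### 3.1. Background on the Delay Lattice

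The group $\Gamma=\mathbb Z\tau_1+\dots+\mathbb Z\tau_m$ is free abelian of some rank $d\le m$. Fix a basis of $\Gamma$. For $\lambda\in\Gamma$, let $[\lambda]\in\mathbb Z^d$ be its coordinate vector, and let $\operatorname{ht}\lambda$ be the maximum norm of $[\lambda]$. Put

$$
\nu=\operatorname{vol}\operatorname{conv}\{[\tau_0],\dots,[\tau_m]\},\qquad J_r=\Big(\frac{(d+1)\,r}{\nu}\Big)^{1/(d+1)},\qquad R_k=\sum_{j<k}|\Lambda_j| .
$$

Khovanskii [13] proved that if a finite subset of $\mathbb Z^d$ contains $0$ and generates $\mathbb Z^d$, then the size of its $j$-fold sumset is asymptotic to $j^d$ times the volume of its convex hull. Hence, for fixed $\rho>0$,

$$
|\Lambda_j|\sim\nu j^d,\qquad R_{\lfloor\rho J_r\rfloor}\sim\rho^{d+1}r. \tag{3.1}
$$

For $X\ge1$, let $g(X)=\min\{|\lambda|:0\ne\lambda\in\Gamma,\ \operatorname{ht}\lambda\le X\}$. The uniform and the ordinary Diophantine exponent of the delays are

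$$
\hat\omega=\liminf_{X\to\infty}\frac{-\log g(X)}{\log X},\qquad \omega=\limsup_{X\to\infty}\frac{-\log g(X)}{\log X}.
$$

Neither these exponents nor $\nu$ depend on the basis. The following facts are classical, see [7, 18]. By Dirichlet's theorem, $d-1\le\hat\omega\le\omega\le\infty$. We have $\omega=d-1$ for commensurate delays and for Lebesgue almost all delays. By Schmidt's theorem, the same holds whenever all ratios $\tau_i/\tau_1$ are algebraic.

**Theorem 3.1.** *Fix any delays and any $a,\mu>0$ with $a\mu>1$. Put $\theta_p=(1+p^{-1/d})^{d/(d+1)}$, and assign a constant $\theta$ to each quantity of Definition 2.2 as follows.*

| $E_r$ | $E_r^{\rm wid},\ E_r^{\rm Gram},\ E_r^{\rm int}$ | $E_r^{\rm DROP}$ | $E_r^{\rm BT}$ | $E_r^{\rm Gal}$ |
|---|---|---|---|---|
| $\theta$ | $1$ | $\theta_{m+1}$ | $\theta_1$ | $2$ |

*Then*

$$
\liminf_{r\to\infty}\frac{-\log E_r}{J_r\log J_r}=\theta\,(1+\hat\omega),\qquad \limsup_{r\to\infty}\frac{-\log E_r}{J_r\log J_r}=\theta\,(1+\omega). \tag{3.2}
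$$

*In particular,*

$$
-\log E_r\sim\frac{\theta d}{d+1}\Big(\frac{(d+1)\,r}{\nu}\Big)^{1/(d+1)}\log r
$$

*holds if and only if $\omega=d-1$.*

Note that $1<\theta_{m+1}<\theta_1<2$. Taking $A_2=\dots=A_m=0$ shows that $E_r$ is at least its value for one delay, so the decay is never geometric.

The idea of the proof is as follows. It is well known that the $j$th derivative of the impulse response can jump at the points of $\Lambda_j$, see, e.g., [14]. About $r$ jumps have order below $J=J_r$. A jump of order $J$ at distance $h$ from its neighbours is visible at the accuracy $h^J/J!$, and $h$ is governed by $g$.

To make this precise, let $J$ be a large real number and put $M=\lceil\log^{d+2}J\rceil$. We call $J$

- *$\gamma$-clustered* if $M\,g(J/M)\le J^{1-\gamma}$;
- *$\gamma$-separated* if $g(JM)\ge J^{1-\gamma}$.

We shall prove two estimates.

**(U)** For fixed $\gamma\ge1/2$, as $r\to\infty$ with $J_r$ $\gamma$-clustered, $-\log E_r\ge(\theta\gamma-o(1))J_r\log J_r$.

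**(L)** For fixed $\gamma\ge1$, as $r\to\infty$ with $J_r$ $\gamma$-separated, $-\log E_r\le(\theta\gamma+o(1))J_r\log J_r$.

*Proof of Theorem 3.1 from (U) and (L).* Let $X_r$ be $J/M$ or $JM$, evaluated at $J=J_r$. Then $X_r\to\infty$, $X_{r+1}/X_r\to1$ and $\log X_r\sim\log J_r$. Since $g$ is monotone, $-\log g(X_r)/\log J_r$ has lower limit $\hat\omega$ and upper limit $\omega$.

Hence $J_r$ is $\gamma$-clustered for all large $r$ if $\gamma<1+\hat\omega$, and for infinitely many $r$ if $\gamma<1+\omega$. With (U), this gives "$\ge$" in both parts of (3.2). Likewise, $J_r$ is $\gamma$-separated for infinitely many $r$ if $\gamma>1+\hat\omega$, and for all large $r$ if $\gamma>1+\omega$. With (L), this gives "$\le$". ∎

### 3.2. Upper Bounds

We approximate $v$ from a space of scalar functions that does not depend on the system.

**Lemma 3.2.** *Fix $\gamma\ge1/2$. Let $J$ be large and $\gamma$-clustered, and let $1\le k\le J$ be an integer. There is a space $\mathcal F$ of bounded piecewise continuous functions on $\mathrm i\mathbb R$ with the following property. For every system in $\mathcal S$, there are a conjugation-invariant subspace $\mathcal V\subseteq\mathbb C^n$ and a function $\tilde v:\mathrm i\mathbb R\to\mathcal V$ with entries in $\mathcal F$ such that*

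$$
\|v(\mathrm iy)-\tilde v(\mathrm iy)\|\le\frac{C^JJ^{-\gamma k}}{1+|y|}\qquad(y\in\mathbb R). \tag{3.3}
$$

*The dimensions satisfy*

$$
\dim\mathcal F,\ \dim\mathcal V\le R_k+\frac{CJ^{d+1}}{\log J},\qquad \dim\Big(\mathcal V+\sum_{i=0}^mA_i\mathcal V\Big)\le(m+1)R_k+\frac{CJ^{d+1}}{\log J}. \tag{3.4}
$$

*Proof.* Put $D=\lceil J\log J\rceil$ and $s=\mathrm iy$. Call an error *negligible* if it is at most $(C/\log J)^D$. For large $J$, this is below $J^{-\gamma J}/(1+J^\gamma)$, which suffices for (3.3) when $|y|<J^\gamma$. We treat three frequency ranges, extending each basis function by zero outside its range.

*High frequencies, $|y|\ge J^\gamma$.* Keep the terms of (2.2) with $j<k$. This uses $R_k$ functions, and (3.3) follows from (2.3).

*Middle frequencies, $J^{1/2}\le|y|<J^\gamma$.* By (2.3), the terms with $j\ge D$ are negligible. Since $J$ is clustered, there is $\lambda_0\in\Gamma\setminus\{0\}$ with $\operatorname{ht}\lambda_0\le J/M$ and $M|\lambda_0|\le J^{1-\gamma}$. Cut each coset of $\mathbb Z\lambda_0$ in $\Gamma$ into runs

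$$
\{\lambda',\ \lambda'+\lambda_0,\ \dots,\ \lambda'+(M-1)\lambda_0\}.
$$

The runs that meet $\Lambda_D$ are disjoint and consist of points of height at most $CD$. So there are at most $CD^d/M$ of them.

If $\lambda$ lies in the run starting at $\lambda'$, then $(\lambda-\lambda')s$ is purely imaginary and has modulus at most $J$. Therefore

$$
\Big|e^{-\lambda s}-e^{-\lambda's}\sum_{l<D}\frac{((\lambda'-\lambda)s)^l}{l!}\Big|\le\frac{J^D}{D!}\le\Big(\frac e{\log J}\Big)^D .
$$

Make this replacement in all terms of (2.2) with $j<D$. By (2.3) with $k=0$, the total error is negligible. The entries of the result are combinations of the functions $e^{-\lambda's}(s+\alpha)^l$ with $|l|\le D$. Their number is at most $CD^{d+1}/M\le CJ^{d+1}/\log J$.

*Low frequencies, $|y|<J^{1/2}$.* We have $\|\mathcal K'(s)\|\le C$ for $|\operatorname{Re}s|\le1$. Hence $v$ is analytic and bounded by $2\mu$ in a strip $|\operatorname{Re}s|\le1/C$. Divide the range into $O(J^{1/2}\log J)$ intervals of length at most $1/\log J$. On each, replace $v$ by its Taylor polynomial of degree $D-1$ at the midpoint. The error is negligible by Cauchy's estimate. This uses $O(J^{3/2}\log^2J)$ functions, which is $O(J^{d+1}/\log J)$.

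Let $\mathcal F$ be the span of all functions used. Let $\mathcal V_1$ be the span of the real vectors $x_{j,\lambda}$ with $j<k$. Let $\mathcal V$ be spanned by $\mathcal V_1$, the coefficient vectors from the other two ranges, and their conjugates. By (2.1),

$$
\mathcal V_1+\sum_iA_i\mathcal V_1=\mathcal V_1+\sum_iF_i\mathcal V_1\subseteq\mathbb Cb+\sum_iF_i\mathcal V_1 ,
$$

and (3.4) follows. ∎

*Proof of (U).* Let $J=J_r$. Fix $\rho\in(0,1)$ and apply Lemma 3.2 with $k=\lfloor\rho J\rfloor$. By (3.1) and (3.4), $\mathcal F$ and $\mathcal V$ have dimension at most $r$ for large $r$. In the first three cases below, (U) follows on letting $\rho\to1$.

*Widths and Gramians.* The bound $E_r^{\rm wid}\le C^JJ^{-\gamma k}$ is immediate. For a unit vector $q\perp\mathcal V$, we have $q^*Pq\le\frac1{2\pi}\int\|v-\tilde v\|^2dy$. This gives the same bound for $E_r^{\rm Gram}$.

*Interpolation.* We use Fekete's choice of points. Take a basis $f_1,\dots,f_\ell$ of $\mathcal F$, and points $\sigma_1,\dots,\sigma_\ell$ at which $|\det[f_i(\sigma_l)]|$ is at least half its supremum. By Cramer's rule, the associated Lagrange functions $L_l\in\mathcal F$ satisfy $|L_l|\le2$. Since $\tilde v=\sum_lL_l\,\tilde v(\sigma_l)$, we get

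$$
\Big\|v(s)-\sum_lL_l(s)v(\sigma_l)\Big\|\le(1+2r)\,C^JJ^{-\gamma k}.
$$

The points do not depend on the system, so this bounds $E_r^{\rm int}$.

*Galerkin models.* For a system in $\mathcal S_{\rm sym}$, let $U$ be a real orthonormal basis of $\mathcal V$. Put $e=(I-UU^T)v$ and $\hat v=U(U^T\mathcal KU)^{-1}U^Tb$. Then

$$
v-\hat v=e-U(U^T\mathcal KU)^{-1}U^T\mathcal Ke .
$$

Since $U^Te=0$, we have $\|U^T\mathcal Ke\|\le a\|e\|$, and so $\|v-\hat v\|\le(1+a\mu)\|e\|$. From $\mathcal K=\mathcal K^T$ and $U^T\mathcal K(v-\hat v)=0$, we obtain at $s=\mathrm iy$

$$
|H-H_U|=|e^T\mathcal K(v-\hat v)|\le(|y|+a)(1+a\mu)\|e\|^2\le C^JJ^{-2\gamma k}.
$$

*DROP.* Let $p=m+1$, and fix $\rho_1,\rho_2>0$ with

$$
\rho_1^{d+1}+p\,\rho_2^{d+1}<1. \tag{3.5}
$$

Apply Lemma 3.2 to the dual system with $k_1=\lfloor\rho_1J\rfloor$, and to the given system with $k_2=\lfloor\rho_2J\rfloor$. This yields $\tilde w$ and $\tilde v$. Put $Z=[V,A_0V,\dots,A_mV]$, and form $\tilde W$ and $\tilde Z$ in the same way from the samples of $\tilde w$ and $\tilde v$. Then

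$$
N\,\mathbb L=\tilde W^TZ+(W-\tilde W)^T\tilde Z+(W-\tilde W)^T(Z-\tilde Z).
$$

By (3.1), (3.4) and (3.5), the first two terms have total rank at most $r$ for large $r$. The last term has norm at most $NC^JJ^{-\gamma(k_1+k_2)}$. By Hölder's inequality, the supremum of $\rho_1+\rho_2$ under (3.5) is $\theta_p$. This proves (U) for DROP.

*Balanced truncation.* The nonzero singular values of $Q^{1/2}P^{1/2}$ are those of the integral operator on $L^2(\mathbb R)$ with kernel $w(\mathrm iy')^Tv(\mathrm iy)/(2\pi)$. Split this kernel in the same way, now with $p=1$ in (3.5). The first two terms have total rank at most $r$. By (3.3), the last has Hilbert–Schmidt norm at most $C^JJ^{-\gamma(k_1+k_2)}$. ∎

### 3.3. Recovering the Coefficients

All lower bounds rest on one inequality. Define

$$
\|f\|_*^2=\frac\alpha\pi\int_{\mathbb R}\frac{|f(\mathrm iy)|^2}{\alpha^2+y^2}\,dy .
$$

Then $\|f\|_*\le\|f\|_\infty$ and $\|f\|_*\le C\|f\|_{L^2(\mathrm i\mathbb R)}$.

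**Lemma 3.3.** *Fix $\gamma\ge1$. Let $J$ be large and $\gamma$-separated, let $1\le k\le3J$ be an integer, and let $\beta\ge0$. Let $f$ be bounded and analytic for $\operatorname{Re}s\ge0$. Suppose that $f=\sum_{j\ge0}\sum_{\lambda\in\Lambda_j}f_{j,\lambda}\phi_{j,\lambda}$ for large $\operatorname{Re}s$, and that $\sum_\lambda|f_{j,\lambda}|\le\beta(2a)^j$ for $j\ge k$. Then*

$$
|f_{j,\lambda}|\le C^JJ^{\gamma j}\big(\|f\|_*+\beta J^{-\gamma k}\big)\qquad(j<k,\ \lambda\in\Lambda_j).
$$

*Proof.* For real $t$, put

$$
G(t)=\frac{e^{\alpha t}}{2\pi}\int_{\mathbb R}\frac{f(\mathrm iy)}{(\alpha+\mathrm iy)^2}\,e^{\mathrm iyt}\,dy .
$$

The Cauchy–Schwarz inequality gives $|G(t)|\le Ce^{\alpha t}\|f\|_*$. Moving the line of integration to the right and integrating term by term, we find

$$
G(t)=\sum_{j,\lambda}f_{j,\lambda}\,e^{\alpha\lambda}\,\frac{(t-\lambda)_+^{j+2}}{(j+2)!}. \tag{3.6}
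$$

Let $t_0=3J\tau_m+1$ and $h=J^{1-\gamma}\le1$. A point of $\bigcup_j\Lambda_j$ in $[0,t_0]$ is a sum of at most $t_0/\tau_1$ positive delays, so its height is at most $CJ$. Since $J$ is large and separated, distinct such points are at least $h$ apart.

Fix $\lambda\in\Lambda_{k-1}$, so that $\lambda+h\le t_0$. On $[\lambda-h,\lambda]$ and $[\lambda,\lambda+h]$, the function $G$ agrees with entire functions $G_-$ and $G_+$. They consist of the terms of (3.6) with knots $<\lambda$ and $\le\lambda$, respectively, with ordinary powers in place of truncated ones. Thus

$$
G_+(t)-G_-(t)=e^{\alpha\lambda}\sum_jf_{j,\lambda}\frac{(t-\lambda)^{j+2}}{(j+2)!}. \tag{3.7}
$$

On their respective intervals,

$$
|G_\pm^{(k+2)}|\le e^{\alpha t_0}\beta\sum_{j\ge k}(2a)^j\frac{t_0^{\,j-k}}{(j-k)!}\le C^J\beta .
$$

Moreover, $h^k/k!\le e^JJ^{-\gamma k}$. Hence the Taylor polynomials of $G_\pm$ at $\lambda$ of degree $k+1$ are bounded on these intervals by

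$$
B=C^J\big(\|f\|_*+\beta J^{-\gamma k}\big).
$$

Rescale the intervals to $[0,1]$ and apply (B). For $j<k$, the coefficient of $(t-\lambda)^{j+2}$ in either polynomial is at most $C^Jh^{-j-2}B$ in modulus. By (3.7),

$$
|f_{j,\lambda}|\le C^J(j+2)!\,h^{-j-2}B\le C^JJ^{\gamma j}B .\qquad∎
$$

### 3.4. Lower Bounds for One-Sided Reduction

Order the pairs $(j,\lambda)$ with $\lambda\in\Lambda_j$ first by $j$ and then by $\lambda$. Let $\delta_{j,\lambda}$ be the distance of $x_{j,\lambda}$ from the span of its predecessors. We call a system *$(\zeta,k)$-regular* if $\delta_{j,\lambda}\ge\zeta^j$ for all $j<k$ and $\lambda\in\Lambda_j$.

**Proposition 3.4.** *Fix $\gamma\ge1$, $\zeta\in(0,1]$ and $\rho\in(1,3/2]$. Let $r$ be large, let $J=J_r$ be $\gamma$-separated, and put $k=\lfloor\rho J\rfloor$. Every $(\zeta,k)$-regular system in $\mathcal S$ satisfies*

$$
\mathrm{wid}_r\ge J^{-\gamma k},\qquad \mathrm{sv}_{r+1}(P^{1/2})\ge J^{-\gamma k}.
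$$

*If it belongs to $\mathcal S_{\rm sym}$, then every Galerkin model of order at most $r$ satisfies $\|H-H_U\|_\infty\ge J^{-2\gamma k}$.*

*Proof.* We first show that no subspace $\mathcal V$ of dimension at most $r$ can satisfy

$$
\operatorname{dist}(x_{j,\lambda},\mathcal V)\le C^JJ^{-\gamma(k-j)}\qquad(j<k,\ \lambda\in\Lambda_j). \tag{3.8}
$$

Put $k'=\lfloor(1+\rho)J/2\rfloor$ and $R=R_{k'}$. Let $X$ be the matrix whose $R$ columns are the $x_{j,\lambda}$ with $j<k'$. The product of its $R$ singular values equals $\prod\delta_{j,\lambda}\ge\zeta^{kR}$. All of them are at most $C^J$, and (3.8) would give $\mathrm{sv}_{r+1}(X)\le C^JJ^{-\gamma(k-k')}$. Hence

$$
\zeta^{kR}\le C^{JR}J^{-\gamma(k-k')(R-r)} .
$$

By (3.1), $(k-k')(R-r)\ge JR/C$. So this inequality is impossible for large $r$.

Suppose that one of the first two assertions fails. Then there is a subspace $\mathcal V$ of dimension at most $r$ with $\|q^*v\|_*\le CJ^{-\gamma k}$ for all unit vectors $q\perp\mathcal V$. For the Gramian, take a dominant eigenspace of $P$. Lemma 3.3, applied to $f=q^*v$ with $\beta=1$, gives (3.8), a contradiction.

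Now suppose that $\|H-H_U\|_\infty<J^{-2\gamma k}$. The system and its Galerkin model both lie in $\mathcal S$. So Lemma 3.3 applies to $f=H-H_U$, with $\beta=2$ and with $2k$ in place of $k$. It gives

$$
|f_{j,\lambda}|\le C^JJ^{-\gamma(2k-j)}\qquad(j<2k). \tag{3.9}
$$

To exploit symmetry, we replace the frequency and the exponentials by independent real variables. For $\xi\in[0,J^{-\gamma}]$ and $z\in[1,2]^d$, put

$$
Y=I-\xi\sum_{i=0}^mz^{[\tau_i]}F_i ,
$$

in multi-index notation. For large $J$, this real symmetric matrix satisfies $Y\succeq I/2$, and

$$
x:=Y^{-1}b=\sum_{j,\lambda}\xi^jz^{[\lambda]}x_{j,\lambda}.
$$

The same expansion holds for the Galerkin model. Therefore

$$
\begin{aligned}
\tfrac12\operatorname{dist}(x,\operatorname{range}U)^2&\le\min_{x'\in\operatorname{range}U}(x-x')^TY(x-x')\\
&=b^TY^{-1}b-b^TU(U^TYU)^{-1}U^Tb=\sum_{j,\lambda}\xi^jz^{[\lambda]}f_{j,\lambda},
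\end{aligned}
$$

where the minimum is over real vectors. We have $z^{[\lambda]}\le C^j$ for $\lambda\in\Lambda_j$. Use (3.9) for $j<2k$, and $\sum_\lambda|f_{j,\lambda}|\le2(2a)^j$ for $j\ge2k$. The last sum is then at most $C^JJ^{-2\gamma k}$.

The terms of $x$ with $j\ge k$ have total norm at most $C^JJ^{-\gamma k}$. So every real unit vector $q\perp\operatorname{range}U$ satisfies

$$
\Big|\sum_{j<k}\sum_{\lambda\in\Lambda_j}\xi^jz^{[\lambda]}\,q^Tx_{j,\lambda}\Big|\le C^JJ^{-\gamma k}.
$$

After multiplication by a monomial in $z$ of degree $O(J)$, this sum is a polynomial of degree $O(J)$ in $(J^\gamma\xi,z)\in[0,1]\times[1,2]^d$. Distinct pairs $(j,\lambda)$ give distinct monomials. Applying (B) in each variable yields $J^{-\gamma j}|q^Tx_{j,\lambda}|\le C^JJ^{-\gamma k}$. This is (3.8), again a contradiction. ∎

It remains to exhibit regular systems. Take an orthonormal basis $e_u$ indexed by the words $u$ of length $|u|\le k$ in the letters $0,\dots,m$. Let $\tau(u)$ be the sum of the delays indexed by the letters of $u$. Define the shifts $S_ie_u=e_{iu}$ for $|u|<k$ and $S_ie_u=0$ for $|u|=k$. Then $\|S_i\|\le1$. Fix $\eta\in(0,1]$ with

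$$
2(m+1)\eta\le\min\{a-\alpha,\ \alpha-1/\mu\}. \tag{3.10}
$$

*Proof of (L) for $E_r^{\rm wid}$, $E_r^{\rm Gram}$, $E_r^{\rm int}$ and $E_r^{\rm Gal}$.* Let $F_i=\eta(S_i+S_i^T)$ and $b=c=e_\emptyset$. By (3.10), this system lies in $\mathcal S_{\rm sym}$. For $j<k$,

$$
x_{j,\lambda}=\eta^j\sum_{|u|=j,\ \tau(u)=\lambda}e_u+(\text{a combination of shorter words}).
$$

No word in the displayed sum occurs in a predecessor of $x_{j,\lambda}$. Hence the system is $(\eta,k)$-regular. Apply Proposition 3.4, let $\rho\to1$, and recall that $E_r^{\rm int}\ge E_r^{\rm wid}$. ∎

### 3.5. Lower Bounds for Two-Sided Reduction

For the remaining two quantities, we pair states that are easy to reach with states that are hard to observe, and conversely.

*Proof of (L) for $E_r^{\rm DROP}$ and $E_r^{\rm BT}$.* We begin with DROP and put $p=m+1$. Fix $\rho\in(\theta_p,2)$, and let $J=J_r$ and $k=\lfloor\rho J\rfloor$. On the space of words above, take

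$$
F_i=\eta S_i,\qquad b=e_\emptyset,\qquad c=\sum_{|u|=k}c_ue_u .
$$

By (3.10), this system lies in $\mathcal S$ whenever $\|c\|\le1$. Let $\psi$ be the column vector of the functions $J^{\gamma j}\phi_{j,\lambda}$ with $j\le k$ and $\lambda\in\Lambda_j$. The Neumann series are now finite, and

$$
\begin{aligned}
w(s')^TS_iv(s)&=\eta^{k-1}\sum_{|u'|+|u|=k-1}c_{u'iu}\,\phi_{|u'|,\tau(u')}(s')\,\phi_{|u|,\tau(u)}(s)\\
&=(\eta J^{-\gamma})^{k-1}\,\psi(s')^TT_i\,\psi(s).
\end{aligned} \tag{3.11}
$$

Here the entry of $T_i$ in row $(j',\lambda')$ and column $(j,\lambda)$ is zero unless $j'+j=k-1$. In that case it is the sum of $c_{u'iu}$ over the words with $|u'|=j'$, $\tau(u')=\lambda'$, $|u|=j$ and $\tau(u)=\lambda$.

Up to permutations and zero rows and columns, $T=[T_0,\dots,T_m]$ is therefore block diagonal. Its blocks have sizes $|\Lambda_{k-1-j}|\times p|\Lambda_j|$, for $0\le j<k$.

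*Choice of $c$.* Let the $c_u$ first be independent standard Gaussian variables. Within one block, different entries are sums over disjoint nonempty sets of words. The size of such a set is a factor depending on the row times a factor depending on the column. So each block is a standard Gaussian matrix, multiplied on both sides by diagonal matrices with entries at least $1$.

The least singular value of an $\ell\times\ell$ matrix is at least $\ell^{-1/2}$ times the least distance of a column from the span of the others. For a standard Gaussian matrix, it is therefore below $2^{-J}$ with probability at most $\ell^{3/2}2^{-J}$. Apply this to one maximal square submatrix of the Gaussian factor of each block. The total probability of failure tends to zero. By Markov's inequality, $\|c\|^2\le2(m+1)^k$ with probability at least $1/2$.

After normalizing a suitable outcome, we obtain a unit vector $c$ for which every block has full rank and all nonzero singular values of $T$ are at least $C^{-J}$. By (3.1),

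$$
\operatorname{rank}T\sim\nu k^{d+1}\int_0^1\min\{(1-t)^d,\,p\,t^d\}\,dt=\frac{\nu k^{d+1}}{(d+1)\,\theta_p^{d+1}}\sim\Big(\frac\rho{\theta_p}\Big)^{d+1}r .
$$

The integral is computed by splitting it at $t=1/(1+p^{1/d})$. Since $\rho>\theta_p$, it follows that $\mathrm{sv}_{r+1}(T)\ge C^{-J}$ for large $r$.

*Choice of the points.* Apply Lemma 3.3 to linear combinations of the entries of $\psi$, with $\beta=0$ and with $k+1$ in place of $k$. It shows that the Gram matrix of these entries for $\|\cdot\|_*$ is at least $C^{-J}I$. Take

$$
\sigma_l=\mathrm i\alpha\cot\frac{\pi(l-1/2)}N,\qquad \Psi=N^{-1/2}\begin{bmatrix}\psi(\sigma_1)&\cdots&\psi(\sigma_N)\end{bmatrix}.
$$

Then $\Psi\Psi^*$ is a Riemann sum for this Gram matrix. Its integrand is continuous, because $\psi$ vanishes at $\pm\mathrm i\infty$. We can thus choose $N$, depending on $J$, so that $\Psi\Psi^*\succeq C^{-J}I$. By (3.11),

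$$
\frac1N\begin{bmatrix}W^TS_0V&\cdots&W^TS_mV\end{bmatrix}=(\eta J^{-\gamma})^{k-1}\,\Psi^T\,T\,(I_p\otimes\Psi).
$$

The $(r+1)$st singular value of the right-hand side is at least $C^{-J}J^{-\gamma k}$. We have $\eta S_0=A_0+\alpha I$ and $\eta S_i=A_i$ for $i\ge1$, so the left-hand side is $\mathbb L$ times a matrix of norm at most $C$. Thus $E_r^{\rm DROP}\ge C^{-J}J^{-\gamma k}$. Letting $\rho\to\theta_p$ proves (L) for DROP.

*Balanced truncation.* Use the same construction with $p=1$. In place of (3.11), we have

$$
w(s')^Tv(s)=(\eta J^{-\gamma})^k\,\psi(s')^TT\psi(s).
$$

The blocks of $T$ now have sizes $|\Lambda_{k-j}|\times|\Lambda_j|$, and their entries are sums of the $c_{u'u}$. The choice of $c$ and the rank count carry over unchanged. The Gram matrix of $\psi$ in $L^2(\mathrm i\mathbb R)$ is also at least $C^{-J}I$. So the integral operator with kernel $w(\mathrm iy')^Tv(\mathrm iy)/(2\pi)$ has $(r+1)$st singular value at least $C^{-J}J^{-\gamma k}$. Letting $\rho\to\theta_1$ proves (L). ∎

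This completes the proof of Theorem 3.1.

**Remark 3.1.** The choice of interpolation points is named as an open issue in [4]. For the class $\mathcal S$, the quantities $E_r^{\rm int}$ and $E_r^{\rm wid}$ obey the same law. In the sense of (3.2), sampling at $r$ points chosen in advance is thus as good as using the best $r$-dimensional subspace of each system.

**Remark 3.2.** The gap between $\theta_{m+1}$ and $\theta_1$ comes from the factor $m+1$ in (3.4). Balanced truncation pairs $w$ with the vectors $x_{j,\lambda}$. DROP pairs $w$ with all vectors $A_ix_{j,\lambda}$ as well, although the state involves only their combinations (2.1).

## 4. Randomly Perturbed Systems

The extremal systems above have very large order. We now show that, for the widths and the Gramian, the same decay is typical already for systems of order proportional to $r$.

**Theorem 4.1.** *Let the delays satisfy $\omega=d-1$. Fix $\epsilon>0$ and $0<\eta\le\min\{1,\,1/(6(m+1)\mu)\}$. There is an $r_0$ with the following property. Take any system in $\mathcal S$ of order $n$ with $\|b\|=1$. Replace each $A_i$ by $A_i+\eta G_i/\sqrt n$, where $G_0,\dots,G_m$ have independent standard Gaussian entries. With probability at least $1-(n+m+1)e^{-n/4}$, the perturbed system satisfies*

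$$
1-\epsilon\le\frac{-\log\mathrm{wid}_r}{d\,J_r\log J_r}\le1+\epsilon\qquad\text{for all }r_0\le r\le n/4,
$$

*and the same holds with $\mathrm{sv}_{r+1}(P^{1/2})$ in place of $\mathrm{wid}_r$.*

*Proof.* Each $G_i$ satisfies $\|G_i\|\le3\sqrt n$ with probability at least $1-e^{-n/2}$, see [10, Theorem II.13]. On this event, the norms of the perturbations add up to at most $1/(2\mu)$. The perturbed system then lies in the class $\mathcal S$ with constants $2a$ and $2\mu$. The upper bounds on $\mathrm{wid}_r$ and $\mathrm{sv}_{r+1}(P^{1/2})$ follow from Theorem 3.1 for that class.

For the lower bounds, we verify regularity by successive Gaussian conditioning, as in [5]. Generate the first $\lfloor n/2\rfloor$ vectors $x_{j,\lambda}$ of the perturbed system in the order of Section 3.4. In doing so, reveal the products $G_ix_{j,\lambda-\tau_i}$ in (2.1) one at a time.

When $G_i$ is applied to $x_{j,\lambda-\tau_i}$, it has so far been applied exactly to the predecessors of that vector. Conditionally on everything revealed, $G_i$ is still standard Gaussian on the orthogonal complement of these predecessors. Let $i$ index the last product needed for $x_{j+1,\lambda}$. Conditionally on all earlier products,

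$$
x_{j+1,\lambda}=x'+\frac{\eta\,\delta_{j,\lambda-\tau_i}}{\sqrt n}\,\chi ,
$$

where $x'$ is fixed and $\chi$ is a standard Gaussian vector.

The predecessors of $x_{j+1,\lambda}$ are also fixed, and their span has codimension $\ell\ge n/2$. Bounding the Gaussian density by its maximum, we see that any ball of radius $\sqrt n/4$ in $\mathbb R^\ell$ has Gaussian measure at most

$$
\Big(\frac{en}{16\,\ell}\Big)^{\ell/2}\le e^{-n/4}.
$$

Hence $\delta_{j+1,\lambda}\ge(\eta/4)\,\delta_{j,\lambda-\tau_i}$, except with probability $e^{-n/4}$. Since $\delta_{0,0}=1$, a union bound shows that, except with probability $ne^{-n/4}$, the system is $(\eta/4,k)$-regular for every $k$ with $R_k\le n/2$.

Choose $\gamma>d$ and $\rho\in(1,3/2]$ with $\gamma\rho\le d(1+\epsilon)$ and $\rho^{d+1}<2$. For all large $r$, the scale $J_r$ is $\gamma$-separated and $R_{\lfloor\rho J_r\rfloor}\le2r$. If also $r\le n/4$, Proposition 3.4 applies and gives the lower bounds. ∎

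## 5. Examples

### 5.1. Equally Spaced Delays

Let $\tau_i=i\tau_1$. Then $d=1$, $\nu=m$ and $\omega=0$. Theorem 3.1 gives

$$
-\log E_r^{\rm DROP}\sim\sqrt{\frac{(m+2)\,r}{2m(m+1)}}\,\log r,\qquad -\log E_r^{\rm BT}\sim\sqrt{\frac rm}\,\log r ,
$$

$$
-\log E_r^{\rm wid}\sim\sqrt{\frac r{2m}}\,\log r,\qquad -\log E_r^{\rm Gal}\sim\sqrt{\frac{2r}m}\,\log r .
$$

For $m=1$, these are the values in the introduction.

### 5.2. Two Incommensurate Delays

Let $m=2$, and let $\tau_2/\tau_1$ be irrational with irrationality exponent $\iota\in[2,\infty]$. Then $d=2$ and $\nu=1/2$. In this case $\omega=\iota-1$ and, by a theorem of Khintchine, $\hat\omega=1$; see [7]. For each of the six quantities,

$$
\liminf_{r\to\infty}\frac{-\log E_r}{(6r)^{1/3}\log r}=\frac{2\theta}3,\qquad \limsup_{r\to\infty}\frac{-\log E_r}{(6r)^{1/3}\log r}=\frac{\iota\,\theta}3 .
$$

Thus, replacing the delays $(1,2)$ by $(1,\sqrt2)$ lowers the power of $r$ in the exponent from $1/2$ to $1/3$. The limit exists for $\sqrt2$. If the ratio is a Liouville number, the lower limit is the same, but the upper limit is infinite.

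### 5.3. The Delay Benchmark

In the benchmark of [4, Section 5.2], the delayed and the undelayed coefficient matrices are proportional. Multiplying the state equation by the inverse mass matrix leaves (1.2) unchanged and gives a system (1.1) in which $A_1$ is a multiple of $A_0$. All $k(k+1)/2$ vectors $x_{j,\lambda}$ with $j<k$ then lie in a Krylov space of dimension at most $k$. The benchmark is therefore not $(\zeta,k)$-regular for any $k\ge2$, and the fast decay observed for it does not conflict with our lower bounds.

## 6. Conclusions

We have determined the worst-case logarithmic decay of the singular values of DROP for stable retarded single-input single-output systems with bounded coefficients and bounded resolvent. It is governed by the number of delays, the rank of their lattice, the volume of their polytope and their two Diophantine exponents. The same law, with other constants, holds for Kolmogorov widths, for interpolation at fixed points, for structured balanced truncation and, in the symmetric dissipative case, for optimal Galerkin reduction.

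The results are asymptotic, and the index from which they become accurate depends on $a$, $\mu$ and the delays. They do not bound the output error of the two-sided DROP model, and the lower bound on the output error concerns Galerkin models only. Neutral systems, and the typical rather than worst-case decay of (1.2), are natural subjects for further work.
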